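# Nonconvexly Regularized Convex Models That Attain the Bayes Risk

Claude

*Autonomous unpublished manuscript*

**Abstract—** Convexity-preserving (CP) regularizers are nonconvex penalties that keep a least-squares cost convex. They reduce bias, but it has been unclear whether the convexity of the cost still limits accuracy. For convex penalties it does: Celentano and Montanari showed that they generally miss the Bayes risk. This paper shows that CP regularizers can remove the loss entirely. For Gaussian sensing matrices in the proportional regime, at a fixed noise level, we construct explicit regularizers for which the cost is convex for every observation and its minimizer is asymptotically the posterior mean.

We achieve this in three cases: for spike-and-slab signals, with a number of measurements within logarithmic factors of the sparsity; for sparse finite-alphabet signals, with such a number of measurements and at every noise level; and for every finite-alphabet prior at small noise, down to the recovery threshold of message passing. We also prove that at high signal-to-noise ratio no convex regularizer does the same for finite-alphabet or sparse Bernoulli–Gaussian signals, even if it depends on the sensing matrix.

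**Index Terms—** sparse recovery, convexity-preserving regularizers, nonconvexly regularized convex models, Bayes risk, approximate message passing

## I. Introduction

Many estimation methods recover a signal $x_\star\in\mathbb R^n$ from $y=Ax_\star+\sigma w\in\mathbb R^m$ by minimizing
$$J(x):=\tfrac12\|y-Ax\|^2+\Psi(x).\tag{1}$$
A convex regularizer $\Psi$ makes the minimization reliable but biases the estimate. A nonconvex one reduces the bias but may create spurious local minima. Convexity-preserving (CP) regularizers aim at both advantages: $\Psi$ is nonconvex, yet $J$ is convex for every $y$. The idea goes back to [2], [3], and was carried to singular $A^TA$ by the generalized minimax concave (GMC) penalty [4] and its extensions [5]. Zhang and Yamada [1] unified these nonconvexly regularized convex (NRC) models.

In [1], the design of a CP regularizer is described as a compromise between convexity and regularizing power. We ask whether any accuracy has to be given up. The benchmark is the posterior mean, which no estimator beats in mean squared error. Existing results fall short of it in three ways:

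1. Symmetric convex penalties generally stay a positive distance above the Bayes risk [6], [7].
2. The error bound for the GMC estimator in [8] has the same order as that of the Lasso.
3. Variational descriptions of the posterior mean either require an $n$-dimensional integral [9], or are only locally convex unless the noise or the number of measurements is large [10].

Our contributions are as follows. Here $\delta=\lim m/n$, and $\rho$ is the fraction of nonzero entries.

1. For spike-and-slab priors with a symmetric log-concave slab of variance $s^2$, we give an NRC model whose minimizer is asymptotically the posterior mean whenever
$$\delta\ge C\rho\log(1/\rho)\,\log^2\frac{1+s/\sigma}{\rho}.$$
Its regularizer is essentially the maximum of a separable penalty and a GMC penalty (Theorem 2). For bounded slabs at moderate signal-to-noise ratio, a regularizer independent of $A$ suffices (Theorem 1).
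2. For every finite-alphabet prior, we give such a model for all small $\sigma$ and all $\delta$ above the recovery threshold of approximate message passing (AMP) (Theorem 3). For sparse finite-alphabet priors, $\delta\ge C\rho\log^5(1/\rho)$ suffices at every noise level (Corollary 1).
3. We show that nonconvexity of $\Psi$ is necessary, even among regularizers that depend on $A$ (Theorem 4). For finite alphabets, every convex regularizer has risk at least $c\sigma^4$, whereas our model has risk at most $Ce^{-c/\sigma^2}$.

Thus, in these regimes, the barrier of [6] comes from the convexity of the penalty and not from that of the optimization problem. We do not settle all values of $(\delta,\sigma)$. Our overall-convexity conditions are restricted isometry conditions on $A$, which hold with high probability but are not known to be efficiently checkable. AMP already computes the posterior mean in our regimes. What is new is that an explicit convex model does.

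Section II gives the setting and reviews earlier work. Section III presents the design principle. Sections IV and V treat sparse and finite-alphabet signals. Section VI treats convex regularizers, and Section VII concludes.

## II. Preliminaries

### A. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $f^*$ for the convex conjugate, $\iota_S$ for the indicator function of $S$, and $\Gamma_0(\mathbb R^n)$ for the proper lower semicontinuous convex functions. Scalar functions act on vectors entrywise, and $f[x]:=\sum_i f(x_i)$. The positive constants $c,C$ may change from line to line.

Throughout, $A$ has i.i.d. $N(0,1/m)$ entries, $w\sim N(0,I_m)$, and $x_\star$ has i.i.d. entries with a nondegenerate law $\pi$ having all moments. These three are independent. We take $m=\lfloor\delta n\rfloor$ and let $n\to\infty$ with $(\pi,\delta,\sigma)$ fixed. "W.h.p." means with probability tending to one. For example, $\|A\|\le A_0:=2+\delta^{-1/2}$ w.h.p. The posterior mean is $x^B:=\mathbb E[x_\star\mid A,y]$.

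We call $\pi$ *$\rho$-sparse with slab $\nu$* if it is the mixture of the point mass at $0$, with weight $1-\rho$, and $\nu$, with weight $\rho$. In this case we always assume $0<\rho\le1/4$.

Let $X\sim\pi$ and $Z\sim N(0,1)$ be independent, and let $U_t:=X+tZ$. Define
$$\Phi_t(u):=t^2\log\mathbb E\exp\frac{uX-X^2/2}{t^2},\qquad \eta_t:=\Phi_t'.$$
Then $\eta_t(u)$ and $t^2\eta_t'(u)$ are the mean and variance of $X$ given $U_t=u$. Put $\operatorname{mmse}(t):=t^2\,\mathbb E\eta_t'(U_t)$. We call $(\pi,\delta,\sigma)$ *regular* if $\eta_t$ is Lipschitz for all $t\ge\sigma$ and
$$\tau^2=\sigma^2+\operatorname{mmse}(\tau)/\delta\tag{2}$$
has exactly one solution $\tau>0$. In that case we write $\Phi,\eta,U$ for $\Phi_\tau,\eta_\tau,U_\tau$, and set
$$b:=\sigma^2/\tau^2=1-\mathbb E\eta'(U)/\delta.$$

The map $\eta$ is a bijection from $\mathbb R$ onto the interior $\mathcal I$ of the convex hull of $\operatorname{supp}\pi$. On $\mathcal I$ define
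$$\psi(x):=b\big(\Phi^*(x)-x^2/2\big),\qquad \gamma(x):=\eta'(\eta^{-1}(x)).$$
Then
$$\psi'(\eta(u))=b\,(u-\eta(u)),\qquad \psi''=b/\gamma-b.\tag{3}$$
We put $J_{\rm TAP}(x):=\frac12\|y-Ax\|^2+\psi[x]$. All our regularizers are specified on $\mathcal I^n$. They are extended to its boundary by lower semicontinuity and equal $+\infty$ elsewhere.

We say that $A$ satisfies $\mathrm{RIP}(\theta,N)$ if
$$\big|\|Ad\|^2-\|d\|^2\big|\le\theta\big(\|d\|^2+\|d\|_1^2/N\big)\quad\text{for all }d\in\mathbb R^n.$$

**Definition 1.** Let $\Psi$ depend on $(\pi,\delta,\sigma)$ and $A$, but not on $y$. We call $\Psi$ *Bayes optimal* if w.h.p. $J$ has a unique minimizer $\hat x$, and $\|\hat x-x^B\|^2/n\to0$ in probability.

All regularizers below are *explicit* in the following sense. Their evaluation needs only fixed scalar functions, sorting, and at most one convex program in $O(n)$ variables. Evaluating the GMC penalty also takes one such program.

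### B. Related Works

*1) Convex penalties.* Under a mild width condition, symmetric convex penalties have strictly larger asymptotic risk than Bayes-AMP unless the density of $U$ is log-concave [6]. Lower bounds for rotationally invariant designs are given in [7]. In the log-concave case $\psi$ is convex and is the optimal penalty [6], [11].

*2) Variational forms of the posterior mean.* The posterior mean always solves a penalized least-squares problem [9]. That penalty is defined through the partition function of the posterior, so it is not explicit. The function $J_{\rm TAP}$ is the Thouless–Anderson–Palmer free energy [10], [12] with its Onsager coefficient frozen. For bounded priors, [10] proves that the TAP free energy is strongly convex near its relevant local minimizer, and globally convex when the noise or the number of measurements is large.

*3) Techniques.* Lemma 2 is in the spirit of sparse convexity [13] and restricted strong convexity [14]. Rank-dependent concavity appears in sorted concave penalties [15]. Summing Fenchel gaps along an iteration, as in Lemma 3, is the idea behind the Brezis–Ekeland principle [16] and Fenchel lifted networks [17].

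## III. The Design Principle

Suppose that $\delta<1$ and $\psi''(x_0)<0$ for some $x_0$. At $(x_0,\dots,x_0)$, the Hessian of $J_{\rm TAP}$ is negative on $\ker A$, so $J_{\rm TAP}$ is not convex. We will keep $J_{\rm TAP}$ near the posterior mean and cover its nonconvex part with a convex function. The covering rests on an elementary observation.

**Lemma 1.** Let $f$ be the maximum of finitely many continuous functions $f_j$ on an open convex set. Suppose that each $f_j$ is convex near every point where $f_j=f$. Then $f$ is convex.

*Proof.* Near any point, $f$ is the maximum of the pieces that are active at that point. Hence $f$ is locally convex, and therefore convex. ∎

Under these hypotheses, a local subgradient of an active piece is a subgradient of $f$. Our models can therefore be handled by standard first-order or cutting-plane methods.

The next lemma identifies a region where $J_{\rm TAP}$ is locally convex.

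**Lemma 2.** Let $A$ satisfy $\mathrm{RIP}(\theta,N)$, and let $\gamma_1,\dots,\gamma_n>0$ satisfy
$$\theta\Big(\max_i\gamma_i+\frac1N\sum_i\gamma_i\Big)\le\alpha.$$
Then $A^TA\succeq I-\alpha\operatorname{diag}(1/\gamma_i)$. In particular, if $\gamma_i=\gamma(x_i)$, $\alpha\le1/4$ and $b\ge1/2$, then $\nabla^2J_{\rm TAP}(x)\succeq\frac14\operatorname{diag}(1/\gamma_i)$.

*Proof.* Put $Q:=\sum_i d_i^2/\gamma_i$. Then $\|d\|^2\le Q\max_i\gamma_i$, and $\|d\|_1^2\le Q\sum_i\gamma_i$ by Cauchy–Schwarz. Hence $\|Ad\|^2\ge\|d\|^2-\alpha Q$. The last claim follows from (3) and $b\le1$. ∎

The statistical part of the argument is the same for all our models.

**Proposition 1.** Let $(\pi,\delta,\sigma)$ be regular.

1. In probability, the empirical law of the pairs $(x_{\star i},x^B_i)$ converges in the Wasserstein distance $W_2$ to the law of $(X,\eta(U))$. Moreover,
$$\tfrac1n\mathbb E\|x^B-x_\star\|^2\to\operatorname{mmse}(\tau),\qquad \tfrac1m\mathbb E\|A(x^B-x_\star)\|^2\to\sigma^2(1-b).$$
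2. Suppose that there are $r,\alpha_0>0$ for which the following holds w.h.p. The function $J$ is convex, and on $\{x\in\mathcal I^n:\|x-x^B\|\le r\sqrt n\}$ the difference $J-J_{\rm TAP}$ is constant and $\nabla^2J_{\rm TAP}\succeq\alpha_0I$. Then $\Psi$ is Bayes optimal.

*Proof.* See Appendix B. ∎

## IV. Bayes-Optimal NRC Models for Sparse Signals

### A. Bounded Slabs

At moderate signal-to-noise ratio, a convex constraint already excludes the nonconvex region.

**Theorem 1.** Let $\pi$ be $\rho$-sparse with a slab supported in $[-a,a]$. Let $\delta\ge C\rho\log(1/\rho)(1+a/\sigma)^4$, with $C$ a large absolute constant. Then $(\pi,\delta,\sigma)$ is regular, and
$$\Psi(x):=\psi[x]+\iota_{\{\|\cdot\|_1\le2\rho an\}}(x)$$
is Bayes optimal. Moreover, $J$ is convex for every $y$ whenever $A$ satisfies $\mathrm{RIP}\big(\frac1{24}(1+a/\sigma)^{-2},\rho n\big)$, which holds w.h.p.

*Proof.* For $t\ge\sigma$ we have $\eta_t'\le a^2/\sigma^2$ and $\mathbb E\eta_t'(U_t)\le\rho a^2/\sigma^2$. Thus $\mathbb E\eta_t'$ and $\mathbb E\eta_t'^2$ are at most $\delta/2$. This gives $b\ge1/2$ and, by Fact 1 in Appendix A, regularity.

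For $u\ge0$, the posterior probability of $\{X<0\}$ is at most $\rho/(1-\rho)$. Therefore
$$\tau^2\eta'(u)\le a\,\mathbb E\big[|X|\,\big|\,U=u\big]\le a|\eta(u)|+3\rho a^2.$$
The same bound holds for $u\le0$. On the constraint set we get $\sum_i\gamma(x_i)\le5\rho na^2/\sigma^2$, so Lemma 2 gives $\nabla^2J_{\rm TAP}\succeq\frac{\sigma^2}{4a^2}I$ there.

The RIP holds w.h.p. by Fact 2. Finally, $\|x^B\|_1/n\to\mathbb E|\eta(U)|\le\rho a$, so Proposition 1 applies with $r=\rho a/2$. ∎

### B. Log-Concave Slabs

At high signal-to-noise ratio, any $\ell_1$-ball containing the signal also contains vectors whose entries all lie in the concave part of $\psi$. We replace the constraint with a GMC penalty, which saturates on large entries.

Let the slab $\nu$ have an even log-concave density with variance $s^2$. Gaussian, Laplace and uniform slabs are examples. Dividing $x_\star$, $y$ and $\sigma$ by $\tau$, we describe the regularizer in units where $\tau=1$. Put
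$$\xi(u):=\log\frac{\mathbb E_\nu e^{uX-X^2/2}}{\mathbb E_\nu e^{-X^2/2}},\qquad k:=\log\frac{1-\rho}{\rho\,\mathbb E_\nu e^{-X^2/2}},$$
and define $\lambda>0$ by $\xi(\lambda)=k$. We split $\psi-\psi(0)=h+g$, where $h(x):=b(\xi^*(x)-x^2/2)$. The function $h$ is convex and $g$ is bounded (Appendix C). Let
$$\Psi_{\rm GMC}(x):=8\lambda\|x\|_1-\min_v\Big\{8\lambda\|v\|_1+\tfrac12\|A(x-v)\|^2\Big\}.$$
With $T:=C_1k\rho n$ for a suitable absolute constant $C_1$, the proposed regularizer is
$$\Psi(x):=h[x]+\max\Big\{\min\{g[x],4T\},\ \Psi_{\rm GMC}(x)-T\Big\}.\tag{4}$$

**Theorem 2.** There are absolute constants $C,c_0>0$ such that, if
$$\delta\ge C\rho\log(1/\rho)\,\log^2\frac{1+s/\sigma}{\rho},\tag{5}$$
then $(\pi,\delta,\sigma)$ is regular and the regularizer (4) has the following properties.

1. $J$ is convex for every $y$ whenever $A$ satisfies $\mathrm{RIP}(c_0/k,\rho n)$, which holds w.h.p.
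2. $\Psi$ is Bayes optimal.

*Proof.* See Appendix C. ∎

## V. Bayes-Optimal NRC Models for Finite-Alphabet Signals

Nikolova's model for binary signals [3] adds a concave penalty and requires $A^TA$ to be nonsingular. We now treat arbitrary finite alphabets with singular $A^TA$.

Let $\pi$ have support $\mathcal A=\{a_1<\dots<a_M\}$, and put
$$\delta_\star:=\sup_{t>0}\operatorname{mmse}(t)/t^2<1.$$
This is the noiseless recovery threshold of Bayes-AMP. We consider two settings.

- **(H)** $\delta>\delta_\star$ and $\sigma\le\sigma_0(\pi,\delta)$. Here we set $\rho:=1$ in the formulas below.
- **(S)** $\pi$ is $\rho$-sparse with a finitely supported slab $\nu$, $\delta\ge C_\nu\rho\log^5(1/\rho)$, and $\sigma\le c_\nu/\log(1/\rho)$.

The constants $\sigma_0$ and $c_\nu$ are sufficiently small, and $C_\nu$ is sufficiently large. In both settings put
$$\kappa:=\sqrt\sigma,\qquad\varepsilon:=\rho\sigma^7.$$

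The data term has no curvature along $\ker A$. The next lemma supplies it through a penalty that nearly vanishes on typical signals.

**Lemma 3.** In (H) and (S) there is an explicit function $R:\mathbb R^n\to[0,\infty)$, depending on $A$ but not on $y$, with the following properties.

1. $R(x)+\frac12\|Ax\|^2-2\kappa\|x\|^2$ is convex whenever $\|A\|\le A_0$.
2. W.h.p., $R(x)\le\kappa\varepsilon n/2$ for all $x$ with $\|x-x_\star\|\le(\rho\sigma)^{10}\sqrt n$.

*Proof.* See Appendix D. ∎

This curvature is only of order $\kappa$, while $\psi''$ is close to $-1$ between the symbols. However, very few entries of $x^B$ need the full concavity, so we grant it to only a few entries.

Let $\psi_0$ be the largest minorant of $\psi$ on $[a_1,a_M]$ for which $\psi_0(x)+\kappa x^2/2$ is convex. Put
$$\psi_1:=(1-\kappa)\psi_0+\kappa\psi,\qquad e:=\psi-\psi_1\ge0,$$
and let $V(x):=(x-a_j)(a_{j+1}-x)$ on $[a_j,a_{j+1}]$. The proposed regularizer is
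$$\Psi(x):=\psi_1[x]+\max\Big\{\max_{|S|\le\kappa\varepsilon n}\sum_{i\in S}e(x_i),\ \ R(x)+\kappa V[x]-\kappa\varepsilon n\Big\}.\tag{6}$$
The inner maximum is computed by sorting.

**Theorem 3.** In (H) and (S), $(\pi,\delta,\sigma)$ is regular and the regularizer (6) has the following properties.

1. $J$ is convex for every $y$ whenever $\|A\|\le A_0$ and $A$ satisfies $\mathrm{RIP}(\sigma^3,\varepsilon n)$. Both hold w.h.p.
2. $\Psi$ is Bayes optimal.

*Proof.* See Appendix E. ∎

**Corollary 1.** Let $\pi$ be $\rho$-sparse with a finitely supported slab $\nu$, and let $\delta\ge C_\nu\rho\log^5(1/\rho)$. Then for every $\sigma>0$ there is an explicit Bayes-optimal regularizer whose cost is w.h.p. convex for every $y$.

*Proof.* Use Theorem 3 if $\sigma\le c_\nu/\log(1/\rho)$, and Theorem 1 otherwise. ∎

**Remark 1.** For equiprobable $\pm1$ signals, $\delta_\star\approx0.48$ [18], while the box relaxation needs $\delta>1/2$ [19]. For the three-point example in [6, Sec. 1.1], AMP succeeds at a ratio $\delta$ where symmetric convex penalties fail even without noise.

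Below $\delta_\star$, the error of AMP does not vanish as $\sigma\to0$, although the Bayes risk does. It is conjectured that no polynomial-time method beats AMP [6]. Under that conjecture, the threshold in (H) cannot be lowered.

## VI. Convex Regularizers Do Not Attain the Bayes Risk

The regularizers (4) and (6) depend on $A$, which is not allowed in [6]. The following result shows that this dependence alone is not enough.

**Theorem 4.** Let $\sigma<\sigma_1$. Let $(\pi,\delta,\sigma)$ and $(\pi,\delta,\sigma_1)$ be regular, with solutions $\tau$ and $\tau_1$ of (2), and suppose that
$$D:=\sigma^2/\tau^2-\sigma_1^2/\tau_1^2>0.$$
Let $\Psi\in\Gamma_0(\mathbb R^n)$ depend on $A$ but not on $y$, and let $\hat x$ minimize (1) at noise level $\sigma$. Then $\Psi$ is not Bayes optimal, and
$$\liminf_{n\to\infty}\frac1n\mathbb E\|\hat x-x_\star\|^2\ge\operatorname{mmse}(\tau)+\frac{\delta\sigma^4D^2}{16A_0^2\sigma_1^2}.$$

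**Corollary 2.**

1. In (H), for all small $\sigma$, every convex regularizer has asymptotic risk at least $c\sigma^4$, while $\operatorname{mmse}(\tau)\le Ce^{-c/\sigma^2}$.
2. Let the slab be Gaussian, let (5) hold, let $\rho$ be below an absolute constant, and let $s/\sigma\ge C\log^2(1/\rho)$. Then no convex regularizer is Bayes optimal.

*Proof of Theorem 4 and Corollary 2.* See Appendix F. ∎

## VII. Conclusion

We have constructed explicit NRC models whose minimizers are asymptotically the posterior mean, in underdetermined regimes where every convex regularizer fails to be Bayes optimal. The construction takes a maximum of pieces, each of which needs to be convex only where it is active.

Three questions remain open. The first is whether such a model exists whenever AMP is Bayes optimal. The second is whether the dependence of (5) on $s/\sigma$ can be removed. The third is whether the RIP can be replaced by an efficiently checkable condition.

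## Appendix A: Known Facts

**Fact 1** ([20], [21]). The function $\operatorname{mmse}$ is increasing, and its derivative with respect to $t^2$ is $\mathbb E\eta_t'(U_t)^2$. Hence (2) has a unique solution if this derivative is below $\delta$ on an interval containing all solutions. For $\rho$-sparse priors, soft thresholding gives $\operatorname{mmse}(t)\le4\rho\log(1/\rho)\,t^2$.

**Fact 2** ([22, Ch. 9]). Let $0<\theta<1$ and $0<\beta\le1/2$. If $\delta\ge C\theta^{-2}\beta\log(1/\beta)$, then w.h.p. the restricted isometry constant of $A$ of order $2\lceil\beta n\rceil$ is at most $\theta/2$.

This implies $\mathrm{RIP}(\theta,\beta n)$. Indeed, split $d$ by magnitude into blocks $d_j$ of size $\lceil\beta n\rceil$, and use $\sum_j\|d_j\|\le\|d\|+\|d\|_1/\sqrt{\beta n}$.

**Fact 3** (State evolution [23, Thm. 2 and Lemma 1]). Let $\sigma\ge0$, and let $f_0,f_1,\dots$ be strictly increasing Lipschitz $C^1$ functions. Starting from $x^0=0$ and $\beta_0=0$, iterate
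$$z^j=y-Ax^j+\beta_jz^{j-1},\qquad u^j=x^j+A^Tz^j,\qquad x^{j+1}=f_j(u^j),\tag{7}$$
where $\beta_j=f_{j-1}'[u^{j-1}]/m$ for $j\ge1$. Let $(G_j)$ be centered Gaussian and independent of $X$, with
$$\mathbb EG_iG_j=\sigma^2+\delta^{-1}\mathbb E(X^i-X)(X^j-X),\qquad X^0=0,\qquad X^{j+1}=f_j(X+G_j).$$
Then, almost surely, the empirical law of $(x_\star,u^0,\dots,u^j)$ converges in $W_2$ to the law of $(X,X+G_0,\dots,X+G_j)$. Moreover,
$$\langle z^i,z^j\rangle/m\to\mathbb EG_iG_j,\qquad\langle z^j,w\rangle/m\to\sigma.$$

**Fact 4** ([24, Thm. 2]). If (2) has a unique solution, then $\liminf\frac1n\mathbb E\|x^B-x_\star\|^2\ge\operatorname{mmse}(\tau)$.

**Fact 5** ([25], [26]). An even log-concave density with variance $s^2$ is at most $1/s$ everywhere, and at least $c_2/s$ on $[-2c_2s,2c_2s]$, where $c_2>0$ is absolute. A density proportional to $e^{-x^2/2}$ times a log-concave function has variance at most $1$.

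## Appendix B: Proof of Proposition 1

Run (7) with $f_j=\eta_{\tau_j}$, where
$$\tau_0^2=\sigma^2+\mathbb EX^2/\delta,\qquad\tau_{j+1}^2=\sigma^2+\operatorname{mmse}(\tau_j)/\delta.$$
Then $\mathbb EG_j^2=\tau_j^2$ and $\tau_j\downarrow\tau$. We call a family of vectors indexed by $j$ *negligible* if, for every $\epsilon>0$ and all large $j$, its norm is w.h.p. at most $\epsilon\sqrt n$.

**Convergence of the iterates.** We claim that $\mathbb EG_{j-1}G_j=\tau_j^2$. For $j=1$ this follows from $\mathbb EX(X-X^1)=\operatorname{mmse}(\tau_0)$. If it holds for $j$, then $G_{j-1}-G_j$ is independent of $(X,G_j)$. Hence $X^{j+1}$ is the conditional mean of $X$ given both $X+G_{j-1}$ and $X+G_j$. So $\mathbb E(X^j-X)(X^{j+1}-X)=\operatorname{mmse}(\tau_j)$, which is the claim for $j+1$. Consequently,
$$\frac{\|z^j-z^{j-1}\|^2}m\to\tau_{j-1}^2-\tau_j^2,\qquad\frac{\|x^{j+1}-x^j\|^2}n\to\operatorname{mmse}(\tau_{j-1})-\operatorname{mmse}(\tau_j),$$
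and both differences are negligible.

Put $\tilde x^j:=\eta(u^j)\in\mathcal I^n$. By orthogonality,
$$\|\tilde x^j-x^{j+1}\|^2/n\to\epsilon_j:=\mathbb E(\eta(U_{\tau_j})-X)^2-\operatorname{mmse}(\tau_j).$$
Since $\eta$ is Lipschitz, $\epsilon_j\to0$. Hence $\tilde x^j-x^j$ is negligible.

**Approximate stationarity.** We have $\beta_j\to\operatorname{mmse}(\tau_{j-1})/(\delta\tau_{j-1}^2)$, and this limit tends to $1-b$ as $j\to\infty$. By (3) and (7),
$$\nabla J_{\rm TAP}(\tilde x^j)=A^T\big(\beta_jz^{j-1}-(1-b)z^j\big)+(A^TA-bI)(\tilde x^j-x^j).$$
So this gradient is negligible. Likewise, $y-Ax^j-bz^j$ is negligible.

**Proof of 1).** Let $\bar x^j$ be the projection of $\tilde x^j$ onto the ball of squared radius $n(\mathbb EX^2+1)$. For large $j$, we have $\bar x^j=\tilde x^j$ w.h.p. Uniform integrability gives
$$\tfrac1n\mathbb E\|\bar x^j-x_\star\|^2\to\operatorname{mmse}(\tau_j)+\epsilon_j.$$
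Also,
$$\mathbb E\|\bar x^j-x^B\|^2=\mathbb E\|\bar x^j-x_\star\|^2-\mathbb E\|x^B-x_\star\|^2.$$
Together with Fact 4, this gives the limit of the Bayes risk and shows that $\tilde x^j-x^B$ is negligible. The convergence of the empirical law now follows from Fact 3.

Up to a negligible vector, $A(x^B-x_\star)$ equals $\sigma w-bz^j$. Therefore, in probability,
$$\|A(x^B-x_\star)\|^2/m\to\sigma^2-2b\sigma^2+b^2\tau^2=\sigma^2(1-b).$$
Jensen's inequality gives $\mathbb E\|Ax^B\|^4\le\mathbb E\|Ax_\star\|^4=O(m^2)$, so the means converge as well.

**Proof of 2).** For large $j$, w.h.p. $J$ is $\alpha_0$-strongly convex on the ball of radius $r\sqrt n/2$ about $\tilde x^j$. Its gradient at the center is $p:=\nabla J_{\rm TAP}(\tilde x^j)$. On this ball,
$$J(x)\ge J(\tilde x^j)-\|p\|\,\|x-\tilde x^j\|+\tfrac{\alpha_0}2\|x-\tilde x^j\|^2.$$
Since $p$ is negligible, $J>J(\tilde x^j)$ on the boundary sphere. As $J$ is convex and lower semicontinuous, it has a unique minimizer $\hat x$, and $\|\hat x-\tilde x^j\|\le2\|p\|/\alpha_0$. Letting $j\to\infty$ completes the proof. ∎

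## Appendix C: Proof of Theorem 2

**Regularity.** Fix any $t\ge\sigma$ and rescale so that $t=1$. The slab then has standard deviation at most the original ratio $s/\sigma$. By Fact 5, $0<\xi''\le1$, so $h$ is convex. Since $\xi$ is even and $\xi(0)=0$, for $u\ge0$ we have
$$\xi\le u\xi',\qquad\xi'\le u,\qquad\xi'^2\le2\xi,\qquad\xi\le u^2/2.$$
Also $k>1$ and $e^{-k}\le4\rho/3$. Fact 5 gives $k\le C\log\frac{1+s/\sigma}\rho$.

Up to a constant, $\Phi_1=\log(1+e^{\xi-k})$. The posterior probability of the slab is $p:=(1+e^{k-\xi})^{-1}$, and $\mathbb Ep(U_1)=\rho$. Since $k>1$, we have $(1-p)\xi\le\min\{\xi,k\}$. Thus
$$\eta_1=p\xi',\qquad\eta_1'=p\xi''+p(1-p)\xi'^2\le p\big(1+2\min\{\xi,k\}\big)\le3kp.\tag{8}$$
By (5), both $\mathbb E\eta_t'$ and $\mathbb E\eta_t'^2$ are at most $9k^2\rho\le\delta/2$. This proves regularity and $b\ge1/2$.

**Scalar bounds.** From now on $\tau=1$, and $s$ is measured in these units. Note that $\lambda^2\ge2k$. Put $\varphi(x):=\min\{\lambda|x|,\lambda^2\}$. We claim that
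$$0\le g\le4\varphi,\qquad\gamma\le4\rho+6\varphi,\qquad\mathbb E\varphi(\eta(U))\le C_2k\rho,\tag{9}$$
with $C_2\ge1$ absolute.

Let $\tilde\Phi:=\Phi-\Phi(0)\ge0$, so that $g=b(\tilde\Phi^*-\xi^*)$. From $\xi-2k\le\tilde\Phi\le\xi$ we get $0\le g\le2k\le\lambda^2$. By symmetry, consider $x=\eta(u)$ with $u\ge0$.

- If $u\le\lambda$, then $g(x)\le\tilde\Phi^*(x)\le\lambda x$. Also $p\xi\le pu\xi'\le\lambda x$ and $x\le p\lambda$.
- If $u>\lambda$, then $p\ge1/2$ and $x\ge\xi'(\lambda)/2\ge k/(2\lambda)$. Hence $k\le2\lambda x$.

In both cases,
$$g(x)\le4\varphi(x),\qquad p\min\{\xi,k\}\le2\varphi(x),\qquad\varphi(x)\le2\lambda^2p.$$
Considering $\xi\le1$ and $\xi>1$ separately gives $p\le e^{1-k}+p\min\{\xi,k\}$. With (8), this yields the second bound in (9).

For the third bound, we have $\mathbb E\varphi(\eta(U))\le2\lambda^2\rho$, and also $\mathbb E\varphi(\eta(U))\le\lambda\mathbb E|X|\le\lambda\rho s$. Put $r:=\min\{c_2s,\sqrt k\}$. By Fact 5,
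$$\nu([r,2r])\ge\frac{c_2r}s,\qquad\mathbb E_\nu e^{-X^2/2}\le\min\Big\{1,\frac{\sqrt{2\pi}}s\Big\}.$$
The ratio of the two left-hand sides is therefore bounded below by an absolute constant. Restricting the numerator of $\xi$ to $[r,2r]$ gives $k=\xi(\lambda)\ge\lambda r-2r^2-C$, so $\lambda r\le Ck$. Thus either $\lambda s\le Ck$ or $\lambda^2\le Ck$, which proves (9).

**Bounds on the GMC penalty.** Take $C_1:=300C_2$, $N:=\rho n$ and $\theta:=c_0/k$. Choose $c_0$ so small that
$$\theta\le\tfrac12,\qquad 4\theta T\le kN,\qquad\theta(3k+4+6T/N)\le\tfrac14.$$
Assume $\mathrm{RIP}(\theta,N)$, which holds w.h.p. by (5) and Fact 2. We use the representation
$$\Psi_{\rm GMC}(x)=\max_d\Big\{8\lambda\big(\|x\|_1-\|x-d\|_1\big)-\tfrac12\|Ad\|^2\Big\}.$$

Suppose that $\varphi[x]\ge T$. Take $d_i:=\frac T{\varphi[x]}\operatorname{sign}(x_i)\min\{|x_i|,\lambda\}$. Then $\|x\|_1-\|x-d\|_1=\|d\|_1=T/\lambda$ and $\|d\|^2\le T$. Hence
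$$\Psi_{\rm GMC}(x)\ge8T-\tfrac12\Big((1+\theta)T+\frac{\theta T^2}{\lambda^2N}\Big)\ge6T.\tag{10}$$

Suppose instead that $\varphi[x]\le T$. Let $S:=\{i:|x_i|>\lambda\}$, so that $|S|\le\varphi[x]/\lambda^2\le T/(2k)$. For every $d$,
$$\|x\|_1-\|x-d\|_1\le2\varphi[x]/\lambda+2\sqrt{|S|}\,\|d\|-\|d\|_1.$$
The RIP gives $\|d\|\le\sqrt2\|Ad\|+\sqrt{2\theta/N}\,\|d\|_1$, and we have $8\theta|S|\le N$. Therefore
$$\Psi_{\rm GMC}(x)\le16\varphi[x]+\max_{z\ge0}\Big\{16\lambda\sqrt{2|S|}\,z-\frac{z^2}2\Big\}\le272\,\varphi[x].\tag{11}$$

**Convexity.** By (4), $J$ is the maximum of two continuous pieces on $\mathcal I^n$. The second piece is convex, because $h$ is convex and $\frac12\|Ax\|^2+\Psi_{\rm GMC}(x)$ is a supremum of convex functions [4].

By (10), the first piece can be active only on the open set $\Omega:=\{\varphi[x]<T\}$. On $\Omega$ we have $g[x]<4T$, so this piece equals $J_{\rm TAP}-n\psi(0)$. By (8) and (9), on $\Omega$ we also have $\max_i\gamma(x_i)\le3k$ and $\sum_i\gamma(x_i)\le4N+6T$. Lemma 2 gives $\nabla^2J_{\rm TAP}\succeq I/(12k)$ on $\Omega$, and Lemma 1 proves 1).

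**Bayes optimality.** By (11), $J=J_{\rm TAP}-n\psi(0)$ wherever $\varphi[x]<T/272$. The function $\varphi$ is Lipschitz, and
$$\varphi[x^B]/n\to\mathbb E\varphi(\eta(U))\le T/(300n).$$
So w.h.p. this region contains all points of $\mathcal I^n$ within distance $r\sqrt n$ of $x^B$, for some $r>0$. Proposition 1 proves 2). ∎

## Appendix D: Proof of Lemma 3

In Appendices D and E, constants depend on $(\pi,\delta)$ in (H), and only on $\nu$ in (S). Let $\Delta$ be the smallest gap in $\mathcal A$, and let $\pi_{\min}$ be the smallest mass. Always $\eta_t'\le C/t^2$.

If $|u-a|\le\Delta/4$ for some $a\in\mathcal A$, then the posterior mass outside $a$ is at most $\pi_{\min}^{-1}e^{-\Delta^2/(4t^2)}$. Hence, for such $u$,
$$|\eta_t(u)-a|+t^2\eta_t'(u)\le C\pi_{\min}^{-1}e^{-c/t^2}.\tag{12}$$

In each setting we construct $R$ together with a decoder $\mathcal D:\mathbb R^m\to\mathbb R^n$ such that:

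- (a) $0\le R(x)\le4\kappa\|x-\mathcal D(Ax)\|^2$;
- (b) $x\mapsto\mathcal D(Ax)$ is $(\rho\sigma)^{-1}$-Lipschitz when $\|A\|\le A_0$;
- (c) $\|\mathcal D(Ax_\star)-x_\star\|^2\le\rho\sigma^8n$ w.h.p.

These properties imply 2), since for the vectors $x$ in question they give $R(x)\le36\kappa\rho\sigma^8n$. For 1) we will use
$$4\kappa\|v\|^2+4\kappa\|x-v\|^2\ge2\kappa\|x\|^2.\tag{13}$$

**Setting (H).** Let $t_0^2:=\mathbb EX^2/\delta$ and $t_{j+1}^2:=\operatorname{mmse}(t_j)/\delta\le(\delta_\star/\delta)t_j^2$. Put $t_*:=1/\log(1/\sigma)$, and let $L$ be the first index with $t_L\le t_*$. Then $L=O(\log\log(1/\sigma))$. Let $F_j:=\Phi_{t_j}$ for $j<L$, let $F_L:=\Phi_{t_*}$, and put $f_j:=F_j'$.

Run (7) with $y$ replaced by an input $\mu$, and with $\beta_j$ replaced by $t_j^2/t_{j-1}^2\in[0,1]$ for $j\ge1$. Denote the iterates by $v^j$, and set $\mathcal D(\mu):=v^{L+1}$.

For $\mu=Ax_\star$, Fact 3 with zero noise shows that the original coefficients $\beta_j$ converge to these constants. By induction, the replacement changes each iterate by $o(\sqrt n)$. So (12) gives
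$$\|\mathcal D(Ax_\star)-x_\star\|^2/n\to\mathbb E\big(\eta_{t_*}(X+t_LZ)-X\big)^2\le Ce^{-c\log^2(1/\sigma)},$$
which proves (c).

Eliminating the variables $z^i$ expresses $u^j$ as a linear function $u^j(\mu,v^1,\dots,v^j)$. With $K:=C\log^2(1/\sigma)$ and $\|A\|\le A_0$, every $f_j$ is $K$-Lipschitz, and
$$\|u^j\|^2\le K\Big(\|\mu\|^2+\sum_{i\le j}\|v^i\|^2\Big).$$
Hence the squared Lipschitz constant of $\mathcal D$ is at most $(1+K^3)^{L+1}=\sigma^{-o(1)}$, which proves (b).

Put $\omega_j:=(16K^3)^{-j-1}$. With $u^j=u^j(Ax,v^1,\dots,v^j)$, define
$$R(x):=\min_{v^1,\dots,v^{L+1}}\Big\{\sum_{j=0}^L\omega_j\big(F_j^*[v^{j+1}]+F_j[u^j]-\langle v^{j+1},u^j\rangle\big)+4\kappa\|x-v^{L+1}\|^2\Big\}.$$
Each Fenchel gap is nonnegative and vanishes when $v^{j+1}=f_j(u^j)$. This proves (a).

Each $F_j^*$ is $1/K$-strongly convex. After adding $\frac12\|Ax\|^2-2\kappa\|x\|^2$, the minimized expression is therefore a jointly convex function plus the quadratic form
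$$\tfrac12\|Ax\|^2+\sum_{j=0}^L\omega_j\Big(\frac{\|v^{j+1}\|^2}{2K}-\langle v^{j+1},u^j\rangle\Big)+4\kappa\|x-v^{L+1}\|^2-2\kappa\|x\|^2.$$
We bound
$$\langle v^{j+1},u^j\rangle\le\frac{\|v^{j+1}\|^2}{4K}+K^2\Big(\|Ax\|^2+\sum_{i\le j}\|v^i\|^2\Big).$$
The remaining coefficient of $\|Ax\|^2$ is at least $\frac12-2K^2\omega_0\ge0$. That of $\|v^i\|^2$ is at least
$$\frac{\omega_{i-1}}{4K}-2K^2\omega_i=\frac{\omega_{i-1}}{8K}.$$
Since $\omega_L/(8K)=\sigma^{o(1)}\ge4\kappa$, inequality (13) shows that the quadratic form is nonnegative, and hence convex. Partial minimization preserves convexity, which proves 1). It also follows that $R(x)$ is the value of a convex program.

**Setting (S).** Let $a:=\max_j|a_j|$, $\lambda_j:=0.6^{\,j-1}a/20$, and $L:=\lceil C\log(1/\sigma)\rceil$. Starting from $v^0=0$, let
$$v^j:=\arg\min_v\Big\{\lambda_j\|v\|_1+\tfrac12\|\mu-Av\|^2+\tfrac12\|v-v^{j-1}\|^2\Big\},\qquad\mathcal D(\mu):=v^L.$$
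The optimality condition is $q^j\in\lambda_j\partial\|v^j\|_1$, where $q^j:=A^T(\mu-Av^j)-v^j+v^{j-1}$.

For arbitrary $\mu,v^1,\dots,v^L$, completing squares gives
$$-\sum_{j=1}^L\langle v^j,q^j\rangle\ge\tfrac12\|v^L\|^2-\tfrac L4\|\mu\|^2.\tag{14}$$
Apply (14) to the difference of two runs and use the monotonicity of the subdifferential. This shows that $\mathcal D$ is $\sqrt{L/2}$-Lipschitz. Since $A_0\le3/\sqrt\rho$, (b) follows.

With $\mu=Ax$, define
$$R(x):=\min\Big\{\frac1L\sum_{j=1}^L\big(\lambda_j\|v^j\|_1-\langle v^j,q^j\rangle\big)+4\kappa\|x-v^L\|^2\Big\},$$
where the minimum is over all $v^1,\dots,v^L$ with $\|q^j\|_\infty\le\lambda_j$ for every $j$. Each summand is nonnegative on the feasible set and vanishes along the iteration, so (a) holds. The constraints are convex in $(x,v^1,\dots,v^L)$, and $1/(2L)\ge4\kappa$. So (13) and (14) give 1) as before.

It remains to prove (c). W.h.p., $x_\star$ has at most $N:=2\rho n$ nonzero entries and $A$ satisfies $\mathrm{RIP}(10^{-4},N)$. Take $\mu=Ax_\star$, and suppose that
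$$\|v^{j-1}-x_\star\|\le E:=0.6^{\,j-1}a\sqrt N,$$
which is true for $j=1$. Put $d:=v^j-x_\star$. Optimality gives
$$\langle q^j,d\rangle\ge\lambda_j\big(\|v^j\|_1-\|x_\star\|_1\big)\ge\lambda_j\big(\|d\|_1-2\sqrt N\|d\|\big).$$
Hence
$$\|Ad\|^2+\|d\|^2+\frac{E\|d\|_1}{20\sqrt N}\le1.1E\|d\|.$$
Thus $\|d\|_1\le22\sqrt N\|d\|$, and the RIP gives $\|Ad\|^2\ge0.9\|d\|^2$. So $\|d\|\le0.6E$, and (c) follows by induction. ∎

## Appendix E: Proof of Theorem 3

In both settings, $\log(1/\pi_{\min})\le C/\sigma$. Also, each bound of the form $Ce^{-c/\sigma}$ below is at most $(\rho\sigma)^{30}$, once $\sigma_0$ or $c_\nu$ is small enough.

**Regularity.** Every solution of (2) satisfies $\sigma^2\le\tau^2\le\sigma^2/(1-\delta_\star/\delta)\le C\sigma^2$. In (S) the last step uses Fact 1. For $t$ in this range, (12) and the Gaussian tail bound show that $\operatorname{mmse}(t)$, $\mathbb E\eta_t'$ and $\mathbb E\eta_t'^2$ are at most $Ce^{-c/\sigma^2}$. This gives regularity and $b\ge1/2$.

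**Scalar bounds.** For all $u\in\mathbb R$ and $a\in\mathcal A$,
$$\frac{u^2-(u-a)^2}2-C\sigma\le\Phi(u)\le\frac{u^2}2.\tag{15}$$
It follows that $0\le\psi\le C$. Hence $\psi_0\ge0$ and $0\le e\le C$.

For every $u$, the posterior puts mass at most $Ce^{-c/\sigma^2}$ outside some pair $a_j,a_{j+1}$ of consecutive symbols. The posterior variance equals
$$\mathbb E\big[(X-a_j)(X-a_{j+1})\,\big|\,U=u\big]+(\eta(u)-a_j)(a_{j+1}-\eta(u)).$$
The last term is at most $V(\eta(u))$. Therefore
$$\gamma\le C/\sigma^2,\qquad\gamma\le(V+\varepsilon)/\sigma^2.\tag{16}$$

Next we claim that
$$e(\eta(u))=0\quad\text{whenever }|u-a|\le\kappa\Delta/32\text{ for some }a\in\mathcal A.\tag{17}$$
For such $u$, we first show that
$$\Phi(u+z)-\Phi(u)-z\eta(u)\le(1+\kappa)z^2/2\quad\text{for all }z.$$
If $|z|\le\Delta/8$, this holds because (12) gives $\Phi''\le1$ between $u$ and $u+z$. If $|z|>\Delta/8$, then (15) bounds the left side by
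$$z^2/2+|z|\,|u-\eta(u)|+(u-a)^2/2+C\sigma.$$
Here $|z|\,|u-a|\le\kappa z^2/4$. The remaining error terms are at most $C\sigma z^2\le\kappa z^2/4$.

Taking conjugates, with $x_0=\eta(u)$, gives
$$\Phi^*(x)\ge\Phi^*(x_0)+u(x-x_0)+\frac{(x-x_0)^2}{2(1+\kappa)}.$$
Hence $\psi(x)\ge\psi(x_0)+\psi'(x_0)(x-x_0)-\kappa(x-x_0)^2/2$. The right side is an admissible minorant in the definition of $\psi_0$. So $\psi_0(x_0)=\psi(x_0)$, which proves (17).

**Convexity.** The condition $\mathrm{RIP}(\sigma^3,\varepsilon n)$ holds w.h.p. by Fact 2. Assume it, and assume $\|A\|\le A_0$. By (6), $J$ is the maximum of the pieces
$$f_S:=\tfrac12\|y-Ax\|^2+\psi_1[x]+\sum_{i\in S}e(x_i)\qquad(|S|\le\kappa\varepsilon n)$$
and
$$f_{\rm out}:=\tfrac12\|y-Ax\|^2+R(x)+\psi_1[x]+\kappa V[x]-\kappa\varepsilon n.$$
The scalar functions $\psi_1(x)+\kappa x^2$ and $V(x)+x^2$ are convex. So $f_{\rm out}$ is convex by Lemma 3.

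If $f_S$ is active at $x$, then $\kappa V[x]-\kappa\varepsilon n\le C\kappa\varepsilon n$, because $R\ge0$ and $e\le C$. Thus $x$ lies in the open set $\Omega:=\{V[x]<C_3\varepsilon n\}$, for a suitable constant $C_3\ge1$. On $\Omega$, (16) and Lemma 2 with $\alpha=C\sigma\le\kappa/4$ give
$$A^TA-I\succeq-\tfrac\kappa4\operatorname{diag}\big(1/\gamma(x_i)\big).\tag{18}$$
Let $\chi_i:=\psi$ for $i\in S$, and $\chi_i:=\psi_0$ otherwise. Then
$$f_S=\Big(\tfrac12\|y-Ax\|^2-\tfrac12\|x\|^2+\kappa\sum_i\big(\psi(x_i)+\tfrac12x_i^2\big)\Big)+(1-\kappa)\sum_i\big(\chi_i(x_i)+\tfrac12x_i^2\big).$$
The last sum is convex. By (3), $\psi''+1\ge1/(2\gamma)$, so (18) shows that the first bracket has a positive definite Hessian on $\Omega$. Lemma 1 proves 1). Lemma 2 also gives $\nabla^2J_{\rm TAP}\succeq c\sigma^2I$ on $\Omega$.

**Bayes optimality.** Choose a Lipschitz function $\zeta:[a_1,a_M]\to[0,1]$ that vanishes on $\eta(\{\operatorname{dist}(\cdot,\mathcal A)\le\kappa\Delta/64\})$ and equals $1$ outside $\eta(\{\operatorname{dist}(\cdot,\mathcal A)<\kappa\Delta/32\})$. Then
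$$\mathbb E\zeta(\eta(U))\le\mathbb P(\tau|Z|>\kappa\Delta/64)\le Ce^{-c/\sigma}.$$
By Proposition 1, there is $r>0$ such that w.h.p. every $x\in\mathcal I^n$ with $\|x-x^B\|\le r\sqrt n$ satisfies
$$\zeta[x]\le\kappa\varepsilon n,\qquad\|x-x_\star\|\le(\rho\sigma)^{10}\sqrt n.$$

By (17), at most $\kappa\varepsilon n$ entries of such an $x$ have $e(x_i)>0$. So the first entry of the maximum in (6) equals $e[x]\ge0$. Since $V$ is Lipschitz and vanishes on $\mathcal A$, we have $V[x]<\varepsilon n/2$. By Lemma 3, the second entry is therefore negative. Hence $J(x)=J_{\rm TAP}(x)$ and $x\in\Omega$. Proposition 1 proves 2). ∎

## Appendix F: Proofs of Theorem 4 and Corollary 2

**Proof of Theorem 4.** Put $t:=\sigma_1^2-\sigma^2$, and let $y_1:=y+\sqrt t\,w'$ with an independent $w'\sim N(0,I_m)$. Given $(A,y_1)$, let $y'$ be an independent copy of $y$. Then $(A,y')$ has the same law as $(A,y)$. For a function $F$ of the observation, write $\Delta F:=F(y)-F(y')$.

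Define $\mu:=Ax^B$, $\hat\mu:=A\hat x$ and $\mu_1:=\mathbb E[Ax_\star\mid A,y_1]$. Let $\mathcal M$ and $\mathcal M_1$ be the mean squared errors of $\mu$ and $\mu_1$ as estimates of $Ax_\star$. Since $\mu_1=\mathbb E[\mu\mid A,y_1]$,
$$\mathbb E\|\Delta\mu\|^2=2\,\mathbb E\|\mu-\mu_1\|^2=2(\mathcal M_1-\mathcal M).$$
The Jacobian of $\mu_1$ in $y_1$ is $\operatorname{Cov}(Ax_\star\mid A,y_1)/\sigma_1^2$. Gaussian integration by parts gives
$$\mathbb E\langle\Delta y,\Delta\mu\rangle=2\,\mathbb E\langle y-y_1,\mu-\mu_1\rangle=2\sqrt t\,\mathbb E\langle w',\mu_1\rangle=2t\mathcal M_1/\sigma_1^2.$$
Put $Y:=\frac14\mathbb E\|\Delta y\|^2\le tm/2$. By Proposition 1,
$$\mathbb E\|\Delta\mu-\tfrac12\Delta y\|^2=Y+2\sigma^2\Big(\frac{\mathcal M_1}{\sigma_1^2}-\frac{\mathcal M}{\sigma^2}\Big)=Y+2\sigma^2Dm+o(m).\tag{19}$$

On the other hand, $A^T(y-\hat\mu)\in\partial\Psi(\hat x)$. Monotonicity of $\partial\Psi$ gives $\langle\Delta y-\Delta\hat\mu,\Delta\hat\mu\rangle\ge0$, that is, $\|\Delta\hat\mu-\frac12\Delta y\|\le\frac12\|\Delta y\|$. Hence
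$$\|\Delta\mu-\tfrac12\Delta y\|\le\tfrac12\|\Delta y\|+\|(\hat\mu-\mu)(y)\|+\|(\hat\mu-\mu)(y')\|.\tag{20}$$

The variables $\|\Delta\mu\|^2/m$ and $\|\Delta y\|^2/m$ are uniformly integrable. If $\|\hat x-x^B\|^2/n\to0$ in probability, then (20) contradicts (19). So $\Psi$ is not Bayes optimal.

For the risk bound, take $L^2$ norms in (20) on the event $\{\|A\|\le A_0\}$. Using $Y\le\sigma_1^2m/2$ and $D\le1$, we obtain
$$2A_0\big(\mathbb E\|\hat x-x^B\|^2\big)^{1/2}\ge\sqrt{Y+2\sigma^2Dm}-\sqrt Y-o(\sqrt m)\ge\frac{\sigma^2D\sqrt m}{2\sigma_1}-o(\sqrt m).$$
The claim follows from $\mathbb E\|\hat x-x_\star\|^2=\mathbb E\|\hat x-x^B\|^2+\mathbb E\|x^B-x_\star\|^2$. ∎

**Proof of Corollary 2.** 1) Take $\sigma_1=\sigma_0$. As $\sigma\to0$, we have $\sigma^2/\tau^2\to1$, so $D\to1-\sigma_1^2/\tau_1^2>0$. The bound on $\operatorname{mmse}(\tau)$ was proved in Appendix E.

2) Put $\ell:=\log(1/\rho)$ and $\sigma_1:=s/\sqrt\ell>\sigma$. Condition (5) also holds at $\sigma_1$. So both noise levels are regular, $\tau^2\le2\sigma^2$ and $\tau_1^2\le2\sigma_1^2$. We have
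$$\delta D=\mathbb E\eta_{\tau_1}'(U_{\tau_1})-\mathbb E\eta_\tau'(U_\tau).$$

At noise level $t$, put $s_t:=s/t$ and $\beta:=s_t^2/(1+s_t^2)$. In the units of Appendix C, $\xi(u)=\beta u^2/2$. So (8) gives
$$\mathbb E\eta_t'(U_t)=\beta\rho+\beta^2\rho\,\mathbb E\big[W^2(1-p(W))\big],\qquad W\sim N(0,1+s_t^2).$$
At both levels, $\beta\ge1/2$.

At $t=\tau$, the density of $W$ is at most $1/s_t$, and $1-p(u)\le\min\{1,e^{k-u^2/4}\}$. So the expectation on the right is at most $Ck^{3/2}/s_t$. Since $k\le\log(2s_t/\rho)$ and $s_t\ge C\ell^2$, this is at most $1$. Hence $\mathbb E\eta_\tau'(U_\tau)\le2\rho$.

At $t=\tau_1$, we have $\ell/2\le s_t^2\le\ell$ and $k\ge\ell/2$. Thus $p(u)\le1/2$ whenever $u^2\le\ell$, and so $\mathbb E\eta_{\tau_1}'(U_{\tau_1})\ge c\rho\ell$. Therefore $D>0$ for small $\rho$. ∎

## References

[1] Y. Zhang and I. Yamada, "A unified framework for solving a general class of nonconvexly regularized convex models," arXiv:2306.14663, 2023.

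[2] A. Blake and A. Zisserman, *Visual Reconstruction*. MIT Press, 1987.

[3] M. Nikolova, "Estimation of binary images by minimizing convex criteria," in *Proc. IEEE ICIP*, 1998.

[4] I. Selesnick, "Sparse regularization via convex analysis," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[5] J. Abe, M. Yamagishi, and I. Yamada, "Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition," *Inverse Problems*, vol. 36, 2020.

[6] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, 2022; arXiv:1903.10603.

[7] B. Tan, A. Yang, and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432, 2026.

[8] X. Liu, A. J. Molstad, and E. C. Chi, "A convex-nonconvex strategy for grouped variable selection," arXiv:2111.15075, 2021.

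[9] R. Gribonval and P. Machart, "Reconciling 'priors' & 'priors' without prejudice?" in *Proc. NeurIPS*, 2013.

[10] M. Celentano, Z. Fan, L. Lin, and S. Mei, "Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models," arXiv:2311.08442, 2023.

[11] M. Advani and S. Ganguli, "An equivalence between high dimensional Bayes optimal inference and M-estimation," in *Proc. NeurIPS*, 2016.

[12] F. Krzakala, A. Manoel, E. W. Tramel, and L. Zdeborová, "Variational free energies for compressed sensing," in *Proc. IEEE ISIT*, 2014.

[13] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, 2010.

[14] P.-L. Loh and M. J. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," *J. Mach. Learn. Res.*, vol. 16, 2015.

[15] L. Feng and C.-H. Zhang, "Sorted concave penalized regression," *Ann. Statist.*, vol. 47, 2019.

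[16] H. Brezis and I. Ekeland, "Un principe variationnel associé à certaines équations paraboliques," *C. R. Acad. Sci. Paris*, vol. 282, 1976.

[17] F. Gu, A. Askari, and L. El Ghaoui, "Fenchel lifted networks: A Lagrange relaxation of neural network training," in *Proc. AISTATS*, 2020.

[18] C. Jeon, R. Ghods, A. Maleki, and C. Studer, "Optimal data detection in large MIMO," arXiv:1811.01917, 2018.

[19] C. Thrampoulidis, W. Xu, and B. Hassibi, "Symbol error rate performance of box-relaxation decoders in massive MIMO," arXiv:1711.11215, 2017.

[20] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[21] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.

[22] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

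[23] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[24] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci. USA*, vol. 116, 2019; arXiv:1708.03395.

[25] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, 2007.

[26] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, vol. 22, 1976.
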